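\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\scal}{scal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

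\title{Three rigidity theorems for statistical models\\ whose log-likelihood is a Busemann function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Grassmannian model the log-likelihood is a multiple of a Busemann function. Maximum likelihood is therefore efficient and also has the least possible gross-error sensitivity. We prove converses for smooth models with this robustness property and a complete Fisher metric, without assuming a group action. With two parameters, the only such model is the Cauchy family. If the Fisher metric is symmetric and the negative log-likelihood is convex, the model is a coarsening at random of a flag distribution. The main theorem assumes no symmetry and allows any dimension. It requires in addition that the generalized variance be stationary under contamination, and that the observed information be uniformly positive orthogonally to the score. The parameter space is then a harmonic manifold and the model is its Poisson kernel. This rests on a geometric theorem: an asymptotically harmonic manifold with uniformly convex horospheres, for instance one of curvature at most $-a^2<0$, is harmonic. No compact quotient, homogeneity or Einstein condition is needed.
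\end{abstract}

\section{Introduction and summary}

Statisticians usually have to trade efficiency against robustness. Data made of directions or subspaces provide a rare exception. Let $\Sigma$ belong to the space $\Pos^1(m)$ of positive definite $m\times m$ matrices of determinant one. The span $\langle X\rangle$ of $k$ independent $N(0,\Sigma)$ vectors follows the \textbf{Grassmannian distribution}, whose density with respect to the uniform law is
\begin{equation}\label{grass}
\left(\frac{\det(X^TX)}{\det(X^T\Sigma^{-1}X)}\right)^{m/2}.
\end{equation}
For $k=1$ the maximum likelihood estimate is Tyler's M-estimate of scatter \cite{Ty}. Building on work of Fl\"uge and Ruh and on \cite{AMR}, Ciobotaru and Mazza \cite{CM} place the sample space in the visual boundary of $\Pos^1(m)$ and show that the negative logarithm of \eqref{grass} is a multiple of a Busemann function; see also \cite{Se}. In particular the score has constant length, so all observations have equally large influence on the estimate. We ask which other models behave in this way.

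Let $\M$ be a connected manifold of dimension $n\ge2$, let $(p_\theta)_{\theta\in\M}$ be positive probability densities on a measure space $\mathcal X$, and put $\ell_x(\theta)=-\log p_\theta(x)$. We call the model \textbf{regular} if
\begin{itemize}
\item each $\ell_x$ is smooth, and its derivatives of each positive order are locally bounded on $\M$, uniformly in $x$;
\item the Fisher information $g=\E_\theta[d\ell\otimes d\ell]$ is a complete Riemannian metric.
\end{itemize}
Gradients, Hessians and the Laplacian $\Delta=\tr\nabla^2$ refer to $g$. A model \textbf{reduces} to another if it has a sufficient statistic distributed according to the other.

An estimator with influence function $\psi$ and asymptotic covariance $V$ satisfies $\E[\psi^TV^{-1}\psi]=n$. Its self-standardized gross-error sensitivity $\operatorname{ess\,sup}(\psi^TV^{-1}\psi)^{1/2}$ is thus at least $\sqrt n$; see \cite[Chapter 4]{HRRS}. Maximum likelihood attains this bound at all $\theta$ exactly when
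\begin{equation}\tag{B}\label{B}
|\nabla\ell_x|^2=n .
\end{equation}
Here and below a null set of observations is discarded. Condition \eqref{B} holds whenever the $\ell_x$ are, up to additive constants, a fixed multiple of Busemann functions of $g$. We also consider
\begin{equation}\tag{V}\label{V}
\Delta\ell_x=n .
\end{equation}
Given \eqref{B}, this says that no contamination increases the generalized variance to first order (Remark \ref{remV}). The Grassmannian models satisfy both conditions. Finally, we say that the observed information is \textbf{uniformly positive} if, for some $c>0$,
\begin{equation}\tag{C}\label{C}
\nabla^2\ell_x(w,w)\ge c|w|^2\qquad\text{for all }w\perp\nabla\ell_x .
\end{equation}
This holds for the Cauchy family. It fails for \eqref{grass} when $m\ge3$, because of the flats in $\Pos^1(m)$.

Two notions from Riemannian geometry are involved. A manifold is \textbf{harmonic} if its volume density in normal coordinates is radial about every point. A complete simply connected manifold without conjugate points is \textbf{asymptotically harmonic} if all its Busemann functions have the same constant Laplacian $h$. The square root of the Poisson kernel was used as an isometric immersion by Besson, Courtois and Gallot \cite{BCG}. The closest statistical work is that of Itoh and Satoh \cite{IS1,IS2}. They showed that the Poisson kernel of a Damek--Ricci space has Fisher metric proportional to the given metric. Conversely, they showed that a Hadamard manifold whose Poisson kernel map is homothetic and harmonic is asymptotically harmonic.

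Complete simply connected noncompact harmonic manifolds are asymptotically harmonic. The converse is known for universal covers of closed negatively curved manifolds \cite{FL,BFL,BCG}, for homogeneous Einstein manifolds \cite{He2}, and in dimension three when $h>0$ \cite{SS}. Castillon and Sambusetti \cite{CS} and Knieper and Peyerimhoff \cite{KP} showed that, under hyperbolicity assumptions, the two classes share many properties. To our knowledge the converse has been open even in pinched negative curvature.

\medskip
Here is the plan, with the results. Section \ref{sGrad} derives from \eqref{B} an identity between the variance of $\Delta\ell$ and the scalar curvature. Section \ref{sGeo} collects facts about asymptotically harmonic manifolds with uniformly convex horospheres. Section \ref{sInf} writes their heat kernel as a superposition of exponentials of Busemann functions. Section \ref{sHarm} compares this formula with the short-time expansion and obtains Theorem \ref{harm}:
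\begin{quote}\itshape
An asymptotically harmonic manifold with uniformly convex horospheres is harmonic.
\end{quote}
This covers sectional curvature at most $-a^2<0$. In nonpositive curvature it also removes the Einstein hypothesis from Heber's classification \cite{He2}.

Section \ref{sMain} contains the main statistical result, Theorem \ref{main}:
\begin{quote}\itshape
A regular model satisfies \eqref{B}, \eqref{V} and \eqref{C} if and only if it reduces to the Poisson model $e^{-hb_\xi(\theta)}d\xi$ on the boundary of a harmonic manifold with uniformly convex horospheres.
\end{quote}
The picture of \cite{CM}, with the observations lying at infinity in the parameter space, is thus forced by these statistical conditions. The list of models is explicit when $n\le5$ or when $g$ is homogeneous. For $n=2$, condition \eqref{B} alone characterizes the Cauchy family (Theorem \ref{two}).

Section \ref{sFlag} treats symmetric Fisher metrics, which include the Grassmannian case. There \eqref{B} implies \eqref{V}, and every model with \eqref{B} and convex $\ell_x$ reduces to a coarsening at random of a flag distribution (Theorem \ref{flag}). On $\Pos^1(m)$ with an invariant Fisher metric, a connected sample space and a continuous score, only the Grassmannian distributions and their analogues for flags remain.

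These results do not classify all regular models with \eqref{B}. We do not know whether \eqref{B} always implies \eqref{V}, and for $n\ge3$ we do not treat non-symmetric metrics for which \eqref{C} fails. Nor do we decide whether non-homogeneous harmonic manifolds exist. Some smoothness is necessary, as the location family $p_\theta(x)\propto e^{-|x-\theta|}$ shows.

\section{Gradient and covariant derivative of the log-likelihood}\label{sGrad}

The last identity below is a pointwise relative of integral formulas of Yue \cite{Yu} for closed negatively curved manifolds.

\begin{lemma}\label{var}
A regular model with \eqref{B} satisfies, at every $\theta$,
\begin{gather}
\E\,\nabla^2\ell=g,\qquad \E[(\Delta\ell-n)\nabla\ell]=0,\label{first}\\
\E(\Delta\ell-n)^2=\E\big[|\nabla^2\ell|^2+\Ric(\nabla\ell,\nabla\ell)\big]=\E|\nabla^2\ell|^2+\scal .\label{second}
\end{gather}
\end{lemma}

\begin{proof}
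Regularity allows differentiation under the integral sign. Differentiating $\int p_\theta=1$ twice gives $\E\nabla\ell=0$ and $\E\nabla^2\ell=g$. By \eqref{B} we have $\nabla^2\ell(\nabla\ell,\cdot)=0$ and $\dv(p\nabla\ell)=(\Delta\ell-n)p$. Taking the divergence of $g=\int p\,d\ell\otimes d\ell$ therefore gives the second formula in \eqref{first}. A further divergence gives
\[
\E\big[(\Delta\ell-n)^2+\langle\nabla\Delta\ell,\nabla\ell\rangle\big]=0 .
\]
By Bochner's formula, $\langle\nabla\Delta\ell,\nabla\ell\rangle=-|\nabla^2\ell|^2-\Ric(\nabla\ell,\nabla\ell)$. Finally $\E\Ric(\nabla\ell,\nabla\ell)=\scal$ by the definition of $g$.
\end{proof}

\begin{remark}\label{remV}
Assume \eqref{B}, and contaminate $P_\theta$ to $Q=(1-\eps)P_\theta+\eps\delta_x$. Let $\theta_\eps$ be the critical point of $\int\ell\,dQ$ near $\theta$. The asymptotic covariance is $J^{-1}IJ^{-1}$, where $I=\int d\ell\otimes d\ell\,dQ$ and $J=\int\nabla^2\ell\,dQ$ are written in an orthonormal frame at $\theta_\eps$. At $\eps=0$ both equal the identity. Moreover $\tr I=n$, and differentiating $\E\Delta\ell=n$ gives $\E\nabla\Delta\ell=\E[\Delta\ell\,\nabla\ell]=0$. Hence
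\[
\frac{d}{d\eps}\Big|_{0}\log\det(J^{-1}IJ^{-1})=-2\,\frac{d}{d\eps}\Big|_0\tr J=-2(\Delta\ell_x-n).
\]
The right side has mean zero. It is almost surely nonpositive exactly when \eqref{V} holds.
\end{remark}

\section{The geometry of the parameter space}\label{sGeo}

Let $(\M,g)$ be complete and connected, of dimension $n\ge2$, and fix $a,h>0$. Let $\B$ be the set of smooth functions $b$ on $\M$ with
\[
|\nabla b|=1,\qquad \Delta b=h,\qquad \nabla^2b\ge a\,(g-db\otimes db).
\]
By interior elliptic estimates, the members of $\B$ vanishing at a given point form a compact subset of $C^\infty_{loc}(\M)$.

\begin{lemma}\label{growth}
For $b\in\B$, a unit vector $\zeta\in T_y\M$ and $t\ge0$,
\[
b(\exp_yt\zeta)-b(y)\ \ge\ t+\frac2a\log\frac{|\zeta+\nabla b(y)|}{2}.
\]
\end{lemma}

\begin{proof}
Call the left side $\beta(t)$. Then $\beta''\ge a(1-\beta'^2)$, so $(e^{a\beta})''\ge a^2e^{a\beta}$. Therefore
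\[
e^{a\beta(t)}\ge\cosh at+\beta'(0)\sinh at\ge e^{at}\,\frac{1+\beta'(0)}2=e^{at}\,\frac{|\zeta+\nabla b(y)|^2}{4}.\qedhere
\]
\end{proof}

\begin{definition}
$\M$ has \textbf{property (AH)} if every unit tangent vector, at any point $y$, equals $-\nabla b(y)$ for some $b\in\B$.
\end{definition}

An asymptotically harmonic manifold whose horospheres have principal curvatures at least $a>0$ has property (AH). This bound is what we mean by \textbf{uniformly convex horospheres}. The first part of the next lemma gives the converse.

\begin{lemma}\label{geo}
Assume (AH). Let $o\in\M$ and $r=\dist(o,\cdot)$.
\begin{enumerate}
\item The map $\exp_o$ is a diffeomorphism. If $b\in\B$ and $\gamma$ is an integral curve of $-\nabla b$, then $b-b(\gamma(0))=\lim_{t\to\infty}(\dist(\cdot,\gamma(t))-t)$.
\item $\Ric\ge-h^2g$.
\item Away from $o$ we have $\nabla^2r\ge a(g-dr\otimes dr)$ and $q:=\Delta r-h\ge0$. For $r\ge1$, $q\le Ce^{-2ar}$.
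\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $b$ is $1$-Lipschitz, the integral curves of $-\nabla b$ are minimizing geodesics. By (AH) every geodesic is such a curve, so there are no cut points. The flow of $-\nabla b$ identifies $\M$ with the product of $\R$ and a level set, so level sets are connected. It contracts lengths in them by a factor at most $e^{-at}$. Hence the integral curve $\gamma_y$ starting at $y$ satisfies $\dist(\gamma_y(t+\beta),\gamma(t))\to0$, where $\beta=b(y)-b(\gamma(0))$. The formula follows because $\dist(y,\gamma_y(t+\beta))=t+\beta$ for large $t$.

2. Bochner's formula gives $\Ric(\nabla b,\nabla b)=-|\nabla^2b|^2$. The form $\nabla^2b$ is nonnegative with trace $h$, so $|\nabla^2b|\le h$.

3. Fix a ray from $o$, and choose $b\in\B$ with $b(o)=0$ and $\nabla b=\nabla r$ along it. Then $b\le r$, with equality on the ray. So $S:=\nabla^2r\ge U:=\nabla^2b$ on the ray, which gives the first two claims. Subtracting the traced Riccati equations of $S$ and $U$ gives
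\[
\partial_rq=-\tr\big((S+U)(S-U)\big)\le-2aq.\qedhere
\]
\end{proof}

We identify the visual boundary with the unit sphere $\Sp\subset T_o\M$, and write $d\xi$ for its uniform probability. For $\xi\in\Sp$ let $\gamma_\xi(t)=\exp_ot\xi$. Let $b_\xi$ be the member of $\B$ with $b_\xi(o)=0$ and $\nabla b_\xi(o)=-\xi$. It is unique by Lemma \ref{geo}, so by compactness it depends continuously on $\xi$ in $C^\infty_{loc}$. In polar coordinates put
\[
d\mm=e^{-hr}d\vol=\vartheta(r,\xi)\,dr\,d\xi .
\]
Since $\partial_r\log\vartheta=q$, the density $\vartheta$ increases uniformly to a positive continuous function $\vartheta_\infty(\xi)$. We set $d\mu=\vartheta_\infty\,d\xi$.

\section{Behaviour at infinity of the resolvent}\label{sInf}

In this section $\M$ has property (AH). Put $L=-\Delta-h^2/4$, and always write $s=h/2+\sigma$. Then
\[
(L+\sigma^2)\,e^{-sb_\xi}=0 .
\]
Taking $\sigma=0$ gives a positive solution of $Lu=0$, so the self-adjoint operator $L$ on $L^2(\M)$ is nonnegative. Let $\mathsf k_t$ be the kernel of $e^{-tL}$, and define
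\[
\phi_\lambda(y)=\int_\Sp e^{(i\lambda-h/2)b_\xi(y)}\,d\mu(\xi),\qquad\lambda\in\mathbb C .
\]

\begin{theorem}\label{planch}
There is a measurable function $\kappa\ge0$ on $(0,\infty)$ such that, for all $t>0$ and $y\in\M$,
\begin{equation}\label{heat}
\mathsf k_t(o,y)=\int_0^\infty e^{-t\lambda^2}\phi_\lambda(y)\,\kappa(\lambda)\,d\lambda ,
\end{equation}
with absolute convergence. Moreover $\phi_\lambda=\phi_{-\lambda}$.
\end{theorem}

For manifolds already known to be harmonic, formulas of this kind follow from radial analysis \cite{BKP}. That is not available here. We read off the spectral measure of $L$ from the behaviour of the resolvent at infinity, and show that a point source radiates equally in all directions.

For $f\in C_c^\infty(\M)$ and $\re\sigma>0$ put
\[
u_\sigma=(L+\sigma^2)^{-1}f,\qquad w_\sigma=e^{sr}u_\sigma,\qquad \hat f(\sigma,\xi)=\int_\M f\,e^{-sb_\xi}\,d\vol .
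\]
The function $\hat f$ is entire in $\sigma$. The next two lemmas use known multiplier methods: commutators with convex functions \cite{Xa}, and radiation estimates as in \cite{ItSk}. Their proofs are in the Appendix. In both, $\Lambda$ is any bounded subset of the half-plane $\re\sigma>0$.

\begin{lemma}\label{local}
The family $(u_\sigma)_{\sigma\in\Lambda}$ is bounded in $H^1_{loc}(\M)$.
\end{lemma}

\begin{lemma}\label{rad}
As $r\to\infty$, $w_\sigma(r,\cdot)$ converges in $L^2(\Sp)$ to a limit $W_f(\sigma)$, uniformly for $\sigma\in\Lambda$. The map $W_f$ is holomorphic on $\re\sigma>0$ and bounded on $\Lambda$.
\end{lemma}

To identify $W_f$ we first work with real $s$. Call $s$ \textbf{large} if $s>h$ and $\min(2as,4s^2/n)\ge h^2+1$. The lower Ricci bound provides two tools \cite{CY}. Positive solutions of $\Delta v=s(s-h)v$ satisfy a uniform interior bound on $|\nabla\log v|$. Also, the Omori--Yau maximum principle holds. The following lemma is the analogue of the minimality of Martin kernels in \cite{An}.

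\begin{lemma}\label{liou}
Let $s$ be large and $b\in\B$. If $\Delta v=s(s-h)v$ on $\M$ and $0\le v\le Ce^{-sb}$, then $v$ is a constant multiple of $e^{-sb}$.
\end{lemma}

\begin{proof}
We may assume $v>0$. The function $\varphi=ve^{sb}$ has bounded gradient and satisfies $\Delta\varphi=2s\langle\nabla b,\nabla\varphi\rangle$. Put $F=|\nabla\varphi|^2$. Bochner's formula and $|\nabla^2\varphi|^2\ge(\Delta\varphi)^2/n$ give
\[
\tfrac12\Delta F-s\langle\nabla b,\nabla F\rangle\ \ge\ \frac{4s^2}{n}\langle\nabla b,\nabla\varphi\rangle^2+2s\nabla^2b(\nabla\varphi,\nabla\varphi)-h^2F\ \ge\ F .
\]
The Omori--Yau principle yields $\sup F=0$.
\end{proof}

\begin{lemma}\label{ident}
For $\re\sigma>0$ there is a number $c(\sigma)$, independent of $f$ and $\xi$, such that $W_f(\sigma)=c(\sigma)\hat f(\sigma,\cdot)$.
\end{lemma}

\begin{proof}
In Steps 1--3, $s$ is large and $G(y,z)$ is the kernel of $(L+\sigma^2)^{-1}=(-\Delta+s(s-h))^{-1}$. This kernel is positive and symmetric.

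\emph{Step 1: an upper bound.} We have $\int G(y,\cdot)\,d\vol\le1/(s(s-h))$. Since the injectivity radius is infinite, balls of radius $1/2$ have volume bounded below \cite[Proposition 14]{Cr}. The gradient estimate then gives $G(y,z)\le C$ whenever $\dist(y,z)=1$. By Lemma \ref{geo}(3), $e^{-s\dist(y,\cdot)}$ is a supersolution. Comparing it with the Dirichlet Green functions of large balls, we get
\begin{equation}\label{green}
G(y,z)\le Ce^{-s\dist(y,z)}\qquad\text{if }\dist(y,z)\ge1 .
\end{equation}

\emph{Step 2: limits along rays.} Fix a nonzero $f_0\ge0$. By Lemma \ref{rad} there are $r_j\to\infty$ and a set $\Sp_0\subset\Sp$ of full measure with the following property. For $\xi\in\Sp_0$, the functions
\[
v_j=e^{sr_j}G(\cdot,\gamma_\xi(r_j))
\]
have convergent integrals $\int v_jf_0$. By \eqref{green}, $v_j\le Ce^{-sb_\xi}$ outside the unit ball about $\gamma_\xi(r_j)$. So $(v_j)$ is locally precompact, and by Lemma \ref{liou} each limit point is a multiple of $e^{-sb_\xi}$. The multiple is determined by $\lim\int v_jf_0$. Hence $v_j\to A(\xi)e^{-sb_\xi}$ locally uniformly, for some number $A(\xi)$. It follows that $W_f(\sigma)=A\,\hat f(\sigma,\cdot)$ almost everywhere, for every $f$.

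\emph{Step 3: $A$ is constant.} Let $\xi\ne\eta$ be in $\Sp_0$, and choose $T>0$ with $2e^{-aT/2}<|\xi-\eta|/2$. By Lemma \ref{growth} the horoballs $\{b_\xi\le-T\}$ and $\{b_\eta\le-T\}$ are disjoint, and $b_\xi\ge r-C$ on the second. Since $s>h$, the function $e^{-sb_\xi}$ is integrable there.

Let $\Psi$ be smooth, concave and nondecreasing on $[0,\infty)$, equal to the identity on $[0,e^{sT}]$ and constant near infinity. Put
\[
V_\eta=\Psi(e^{-sb_\eta}),\qquad F_\eta=(-\Delta+s(s-h))V_\eta ,
\]
and define $V_\xi,F_\xi$ likewise. With $Y=e^{-sb_\eta}$ we have
\[
F_\eta=-s^2Y^2\Psi''(Y)+s(s-h)\big(\Psi(Y)-Y\Psi'(Y)\big).
\]
So $F_\eta$ is nonnegative, bounded and supported in $\{b_\eta\le-T\}$. Bounded solutions of the homogeneous equation vanish by the Omori--Yau principle. Therefore $V_\eta=\int G(\cdot,z)F_\eta(z)\,d\vol(z)$, and the number
\[
J=\int V_\xi F_\eta\,d\vol=\iint G(y,z)F_\xi(y)F_\eta(z)
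\]
is finite and symmetric in $\xi,\eta$.

By Lemma \ref{growth}, $b_\eta(\gamma_\xi(r_j))\to\infty$. For large $j$ we thus have $V_\eta=e^{-sb_\eta}$ at $\gamma_\xi(r_j)$, and $v_j\le Ce^{-sb_\xi}$ on $\supp F_\eta$. Dominated convergence gives
\[
\exp\big(s[r_j-b_\eta(\gamma_\xi(r_j))]\big)=\int v_jF_\eta\,d\vol\ \longrightarrow\ A(\xi)\,J .
\]
The left side tends to $e^{s\beta}$, where
\[
\beta=\sup_{t,t'\ge0}\big[t+t'-\dist(\gamma_\xi(t),\gamma_\eta(t'))\big],
\]
because the bracket is nondecreasing in both variables. This too is symmetric in $\xi,\eta$. Hence $A(\xi)J=A(\eta)J=e^{s\beta}>0$, and $A(\xi)=A(\eta)$.

\emph{Step 4: continuation.} For test functions $f,f'$ and all large $s$ we have shown that
\[
W_f(\sigma)\otimes\hat f'(\sigma,\cdot)=\hat f(\sigma,\cdot)\otimes W_{f'}(\sigma)\qquad\text{in }L^2(\Sp\times\Sp).
\]
Both sides are holomorphic, so the identity holds whenever $\re\sigma>0$. Given $\sigma$, take $f'$ close to the Dirac mass at $o$, so that $\hat f'(\sigma,\cdot)\ne0$. Pairing the second factor with $\hat f'(\sigma,\cdot)$ proves the lemma.
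\end{proof}

\begin{proof}[Proof of Theorem \ref{planch}]
By Lemma \ref{local}, $\langle(L-z)^{-1}f,f\rangle$ is bounded on bounded subsets of the upper half-plane. So the spectral measures of $L$ are absolutely continuous.

Let $\sigma=\eps-i\lambda$ with $\lambda>0$, so that $-\sigma^2=(\lambda+i\eps)^2$. Let $u'_\sigma,w'_\sigma$ correspond to a second test function $f'$. The Poisson integral at $-\sigma^2$ of the spectral measure of the pair $(f,f')$ equals
\[
\frac{2\eps\lambda}{\pi}\langle u_\sigma,u'_\sigma\rangle=\frac\lambda\pi\int2\eps e^{-2\eps r}w_\sigma\overline{w'_\sigma}\,d\mm
=\frac\lambda\pi|c(\sigma)|^2\int_\Sp\hat f(\sigma,\xi)\overline{\hat f'(\sigma,\xi)}\,d\mu+o(1)
\]
as $\eps\to0$, by Lemmas \ref{local}, \ref{rad} and \ref{ident}. For almost every $\lambda$ the left side tends to the spectral density at $\lambda^2$. Let $f=f'$ run through a sequence approximating the Dirac mass at $o$. We find that
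\[
\kappa(\lambda)=\frac{2\lambda^2}{\pi}\lim_{\eps\to0}|c(\eps-i\lambda)|^2
\]
exists almost everywhere. Consequently, for all $f,f'$,
\[
\langle e^{-tL}f,f'\rangle=\int_0^\infty e^{-t\lambda^2}\int_\Sp\hat f(-i\lambda,\xi)\overline{\hat f'(-i\lambda,\xi)}\,d\mu(\xi)\,\kappa(\lambda)\,d\lambda .
\]
Letting $f=f'$ tend to the Dirac mass at $o$, Fatou's lemma gives $\int e^{-t\lambda^2}\kappa\,d\lambda<\infty$. Letting $f$ and $f'$ tend to the Dirac masses at $y$ and $o$, dominated convergence gives \eqref{heat}.

The heat kernel is real. By uniqueness of Laplace transforms, $\phi_\lambda(y)$ is real for almost every $\lambda$ in $\{\kappa>0\}$, a set of positive measure. The entire function $\phi_\lambda(y)-\phi_{-\lambda}(y)$ vanishes at these $\lambda$, hence everywhere.
\end{proof}

\section{Harmonicity of the parameter space}\label{sHarm}

\begin{theorem}\label{harm}
An asymptotically harmonic manifold with uniformly convex horospheres is harmonic, and
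\begin{equation}\label{norm}
\int_\Sp e^{-hb_\xi(y)}\,d\xi=1\qquad\text{for all }y\in\M .
\end{equation}
\end{theorem}

The idea is to look at the first Taylor coefficient of $\mathsf k_t(o,\cdot)$ that is not radial. On any manifold it is $O(\mathsf k_t(o,o))$ as $t\to0$. Formula \eqref{heat} forces it to be much larger, unless it vanishes.

\begin{proof}
Fix $\zeta,\zeta'\in\Sp$. For a function $F$ on $\M$ write
\[
D_jF=\frac{d^j}{d\tau^j}\Big|_{\tau=0}\big[F(\exp_o\tau\zeta)-F(\exp_o\tau\zeta')\big].
\]
Then $Q_j(\lambda)=D_j\phi_\lambda$ is a polynomial in $\lambda$. It is real on $\R$ by Theorem \ref{planch}. It vanishes at $\lambda=-ih/2$, where $\phi_\lambda$ is constant. Differentiating \eqref{heat} gives
\begin{equation}\label{Dj}
D_j\mathsf k_t(o,\cdot)=\int_0^\infty e^{-t\lambda^2}Q_j(\lambda)\kappa(\lambda)\,d\lambda .
\end{equation}
Now define $\alpha_t$ by
\[
\mathsf k_t(o,\cdot)=(4\pi t)^{-n/2}e^{-r^2/4t}\alpha_t .
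\]
The Minakshisundaram--Pleijel expansion is local and may be differentiated \cite[Section 2.5]{BGV}. It shows that, as $t\to0$, each derivative of $\alpha_t$ at $o$ converges to the corresponding derivative of $\Theta^{-1/2}$. Here $\Theta$ is the volume density in normal coordinates.

Suppose some $Q_j$ is nonzero, and take the least such $j$. By \eqref{Dj}, $D_i\mathsf k_t(o,\cdot)=0$ for $i<j$. The factor $e^{-r^2/4t}$ equals $e^{-\tau^2/4t}$ on both geodesics. So Leibniz's rule gives $D_i\alpha_t=0$ for $i<j$, and then
\begin{equation}\label{ratio}
\frac{D_j\mathsf k_t(o,\cdot)}{\mathsf k_t(o,o)}=\frac{D_j\alpha_t}{\alpha_t(o)}=O(1)\qquad(t\to0).
\end{equation}
By \eqref{heat} and \eqref{Dj}, the left side is $\mu(\Sp)^{-1}$ times the mean of $Q_j$ under the probability proportional to $e^{-t\lambda^2}\kappa\,d\lambda$. These probabilities escape to infinity as $t\to0$, since $\kappa$ is integrable on bounded intervals and $\mathsf k_t(o,o)\to\infty$. The real polynomial $Q_j$ is nonzero and has a complex zero. It is therefore nonconstant, and tends to $+\infty$ or to $-\infty$ as $\lambda\to\infty$. This contradicts \eqref{ratio}.

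Thus all $Q_j$ vanish. So do all $D_j\alpha_t$, and in the limit all $D_j\Theta^{-1/2}$. The Taylor series of $\tau\mapsto\Theta(\exp_o\tau\zeta)$ is therefore independent of $\zeta$. Its quadratic coefficient is $-\Ric(\zeta,\zeta)/6$, and $o$ is arbitrary. By Schur's lemma $\M$ is Einstein if $n\ge3$. If $n=2$, then $\Ric(\nabla b,\nabla b)=-|\nabla^2b|^2=-h^2$, so $\M$ is Einstein in this case too. Einstein metrics are real analytic \cite{DK}. Hence $\Theta$ is radial, and $\M$ is harmonic.

It follows that $\mu$ is a multiple of $d\xi$, and \eqref{norm} is the identity $\phi_{ih/2}=\phi_{-ih/2}$.
\end{proof}

\begin{corollary}\label{had}
An asymptotically harmonic Hadamard manifold is harmonic in each of the following cases:
\begin{enumerate}
\item its sectional curvature is at most $-a^2<0$;
\item it has rank one, and the covariant derivative of its curvature tensor is bounded;
\item it is homogeneous.
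\end{enumerate}
In each case it is flat or has uniformly convex horospheres. In the third case it is flat, a rank one symmetric space or a Damek--Ricci space.
\end{corollary}

\begin{proof}
Case 1 follows from Hessian comparison and Theorem \ref{harm}.

In all cases $\Ric\ge-h^2g$, as in Lemma \ref{geo}. So the curvature is bounded, and it vanishes if $h=0$. Knieper and Peyerimhoff \cite{KP} proved that an asymptotically harmonic manifold of rank one with $R$ and $\nabla R$ bounded has Anosov geodesic flow. In case 2 there is thus $T>0$ with $|J(T)|\le|J(0)|/2$ for all normal stable Jacobi fields $J$. As $|J|$ is convex, $-|J|'(0)\ge|J(0)|/(2T)$. So horospheres have principal curvatures at least $1/(2T)$.

In case 3 let $h>0$. A Riemannian product has horospheres of mean curvature $h_1\cos\alpha+h_2\sin\alpha$, $0\le\alpha\le\pi/2$, which cannot be a positive constant. The same linearity on Weyl chambers excludes symmetric spaces of higher rank. An irreducible homogeneous Hadamard manifold of higher rank is symmetric \cite{He1}. So the rank is one and case 2 applies. The last statement is Heber's classification of homogeneous harmonic manifolds \cite{He2}.
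\end{proof}

\section{Models with uniformly positive observed information}\label{sMain}

Let $\M$ be a complete simply connected noncompact harmonic manifold with uniformly convex horospheres. By \eqref{norm}, the functions $p_\theta(\xi)=e^{-hb_\xi(\theta)}$ are probability densities on $(\Sp,d\xi)$. We call this family the \textbf{Poisson model} of $\M$.

\begin{theorem}\label{main}
Let a regular model satisfy \eqref{B}, \eqref{V} and \eqref{C}. Then $(\M,g)$ is a simply connected noncompact harmonic manifold with uniformly convex horospheres and $h=\sqrt n$. There is a statistic $\xi:\mathcal X\to\Sp$ with
\[
\ell_x=\ell_x(o)+\sqrt n\,b_{\xi(x)},
\]
and it reduces the model to the Poisson model of $\M$.

Conversely, every Poisson model is regular, has Fisher metric $(h^2/n)g$, and satisfies \eqref{B}, \eqref{V} and \eqref{C}.
\end{theorem}

\begin{lemma}\label{uniq}
Under (AH), $d\xi$ is the only probability $\nu$ on $\Sp$ with $\int e^{-hb_\xi}d\nu(\xi)\equiv1$.
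\end{lemma}

\begin{proof}
For continuous $\varphi$ on $\Sp$, the function $u_\nu=\int\varphi(\xi)e^{-hb_\xi}d\nu(\xi)$ is harmonic. By Lemma \ref{growth}, the probability $e^{-hb_\xi(\gamma_\zeta(t))}d\nu(\xi)$ gives mass at most $e^{-ht}(2/\delta)^{2h/a}$ to $\{|\xi-\zeta|\ge\delta\}$. So $u_\nu(\gamma_\zeta(t))\to\varphi(\zeta)$ uniformly in $\zeta$. By \eqref{norm} the same holds for $d\xi$. The two harmonic functions agree by the maximum principle, and evaluating at $o$ gives $\int\varphi\,d\nu=\int\varphi\,d\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $h=\sqrt n$ and $a=c/h$. The three conditions say that $b^x=\ell_x/h$ belongs to $\B$. For a unit vector $\zeta\in T_\theta\M$ and every $t$,
\[
\E_\theta\exp\big(-h[b^x(\exp_\theta t\zeta)-b^x(\theta)]\big)=1 .
\]
If $|\zeta+\nabla b^x(\theta)|$ were bounded away from zero, Lemma \ref{growth} would make the left side tend to $0$ as $t\to\infty$. So $\zeta$ is a limit of vectors $-\nabla b^x(\theta)$. By compactness, $\zeta=-\nabla b(\theta)$ for some $b\in\B$. Thus (AH) holds, and $\M$ is harmonic by Lemma \ref{geo} and Theorem \ref{harm}.

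Put $\xi(x)=-\nabla b^x(o)$. Then $p_\theta(x)/p_o(x)=e^{-hb_{\xi(x)}(\theta)}$, so $\xi$ is sufficient. By Lemma \ref{uniq}, its law under $P_o$ is $d\xi$. Its law under $P_\theta$ is then $e^{-hb_\xi(\theta)}d\xi$.

Conversely, consider a Poisson model. Lemma \ref{uniq}, with base point $\theta$, shows that $-\nabla b_\xi(\theta)$ is uniform on the unit sphere under $P_\theta$. So the Fisher metric is $(h^2/n)g$, and the three conditions follow from $b_\xi\in\B$. Regularity follows from the compactness of $\{b_\xi\}$ in $C^\infty_{loc}$.
\end{proof}

\begin{corollary}
In Theorem \ref{main}, if $g$ is homogeneous then $\M$ is a rank one symmetric space of noncompact type or a Damek--Ricci space, and all of these occur. If $n\le5$ then $\M$ is a real hyperbolic space or the complex hyperbolic plane.
\end{corollary}

\begin{proof}
Use the classification of harmonic manifolds that are homogeneous \cite{He2} or of dimension at most five (see \cite{Ni}). The listed spaces are non-flat homogeneous harmonic Hadamard manifolds \cite{DR}, so their horospheres are uniformly convex by Corollary \ref{had}.
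\end{proof}

For real hyperbolic space, stereographic projection turns the Poisson model into the location-scale family on $\R^{n-1}$ with density proportional to $(\tau/(\tau^2+|x-x_0|^2))^{n-1}$. For $n=2$ this is the Cauchy family. In that dimension two of the three conditions are automatic.

\begin{theorem}\label{two}
A regular two-parameter model with \eqref{B} reduces, after a change of parameter, to the Cauchy location-scale family.
\end{theorem}

\begin{proof}
The Hessian $\nabla^2\ell$ annihilates $\nabla\ell$, so it has rank at most one and $|\nabla^2\ell|^2=(\Delta\ell)^2$. Since $\E\Delta\ell=2$, identity \eqref{second} becomes $\scal=-4$. So the curvature is $-2$.

Along the complete gradient lines of $b=\ell_x/\sqrt2$, the function $u=\Delta b$ satisfies $u'=2-u^2$. A solution defined on all of $\R$ has $|u|\le\sqrt2$. But $\E u=\sqrt2$, so $u=\sqrt2$ almost surely. This gives \eqref{V} and \eqref{C}, and Theorem \ref{main} applies.
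\end{proof}

\section{Flag distributions as quasi-invariant measures on $\partial\M$}\label{sFlag}

Let $\M=G/K$ be a symmetric space of noncompact type, with $o=eK$. Fix an open Weyl chamber $\mathfrak a^+\subset T_o\M$, and identify roots with vectors by means of the metric. Let $W$ be the Weyl group and $2\rho$ the sum of the positive roots, with multiplicities.

For a set $I$ of simple roots, let $P_I$ be the parabolic subgroup, and let $w_I$ be the longest element of the group generated by the reflections in $I$. Then $2\rho_I:=\rho+w_I\rho$ is the sum of the positive roots outside the span of $I$. The \textbf{flag distribution} $\mu^I_\theta$ is the probability on $G/P_I$ invariant under the stabilizer of $\theta$. Identify $G/P_I$ with the orbit $K\cdot2\rho_I\subset T_o\M$. The standard formula for the Jacobian of $G$ on $G/P_I$ then reads
\begin{equation}\label{flagdens}
\frac{d\mu^I_\theta}{d\mu^I_o}(v)=\exp\big(-|v|\,b_{v/|v|}(\theta)\big).
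\end{equation}
For Grassmannians this is the description of \eqref{grass} given in \cite[Section 3]{CM}.

Let $\pi_I:G/P_\emptyset\to G/P_I$ be the projection. Suppose that measurable functions $f_I\ge0$ on $G/P_I$ satisfy $\sum_If_I\circ\pi_I=1$ almost everywhere. Then $\sum_If_I\mu^I_\theta$ is a model on the disjoint union of the $G/P_I$. One draws a complete flag and reveals a part of it, with a probability depending only on the revealed part. This is \textbf{coarsening at random} in the sense of \cite{HR}.

\begin{theorem}\label{flag}
Let a regular model satisfy \eqref{B}, and suppose that $(\M,g)$ is a simply connected symmetric space. Then $\M$ is of noncompact type and \eqref{V} holds. If moreover all $\ell_x$ are geodesically convex, the model reduces to a coarsening at random $\sum_If_I\mu_\theta^I$ in which only types with $|2\rho_I|^2=n$ occur.

Conversely, each model $(\mu^I_\theta)$ with nondegenerate Fisher information satisfies \eqref{B} and \eqref{V} and has convex $\ell_x$.
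\end{theorem}

\begin{lemma}\label{roots}
If $w\in W$ and $\rho+w\rho\in\overline{\mathfrak a^+}$, then $w=w_I$ for some $I$.
\end{lemma}

\begin{proof}
For a simple root $\alpha$ we have $\langle2\rho,\alpha\rangle=(m_\alpha+2m_{2\alpha})|\alpha|^2$, which depends only on the $W$-orbit of $\alpha$. A non-simple indivisible positive root can be moved to a simple one by simple reflections, each of which strictly lowers its product with $\rho$. So among the positive roots in the orbit of $\alpha$, the product with $\rho$ is least exactly at the simple ones.

Let $I$ be the set of simple $\alpha$ with $w^{-1}\alpha<0$. For $\alpha\in I$ the hypothesis gives $\langle\rho,-w^{-1}\alpha\rangle\le\langle\rho,\alpha\rangle$. Hence $I'=-w^{-1}I$ consists of simple roots, and $w^{-1}w_I$ maps $I$ to $I'$. For simple $\alpha\notin I$, the root $w^{-1}w_I\alpha$ is congruent modulo the span of $I'$ to $w^{-1}\alpha$, which is positive and lies outside that span. So $w^{-1}w_I\alpha$ is positive. Thus $w^{-1}w_I$ preserves positive roots, and $w=w_I$.
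\end{proof}

\begin{proof}[Proof of Theorem \ref{flag}]
Put $b=\ell_x/\sqrt n$, $v=\nabla b$ and $U=\nabla^2b$. A gradient line $\gamma$ of $b$ minimizes distance, and the Jacobi operator $R_v$ is parallel along it. So $R_v=-A^2$ with $A\ge0$. The functions $b(\gamma(-T))+\dist(\gamma(-T),\cdot)$ and $b(\gamma(T))-\dist(\gamma(T),\cdot)$ touch $b$ at $\gamma(0)$ from above and below. Letting $T\to\infty$ gives $-A\le U\le A$. Hence
\[
-\Ric(v,v)-|U|^2=\tr\big((A-U)(A+U)\big)\ge0,
\]
and \eqref{second} yields \eqref{V}. On a flat or compact factor we have $R_v\ge0$, so $A$ and $U$ vanish there. This would contradict $\E\nabla^2\ell=g$, so $\M$ is of noncompact type.

Now assume convexity. A convex function with unit gradient on a Hadamard manifold is a Busemann function, up to a constant \cite[Lemma 3.4]{BGS}. Let $\Lambda_x\in\overline{\mathfrak a^+}$ be $K$-conjugate to $-\nabla\ell_x(o)$. Then $\Delta\ell_x=\langle2\rho,\Lambda_x\rangle$, so \eqref{B} and \eqref{V} give $|\Lambda_x-\rho|=|\rho|$. Let $\nu_x\in\overline{\mathfrak a^+}$ be $W$-conjugate to $\Lambda_x-\rho$.

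The $K$-average of $\theta\mapsto p_\theta(x)/p_o(x)$ is the spherical function $\Phi_{\nu_x}$ with real parameter $\nu_x$. Thus $\E_o\Phi_{\nu_x}\equiv1$. Harish-Chandra's formula for $\Phi_\nu$ as an integral over $\bar N$ \cite[Chapter IV, \S6]{Hel} and Fatou's lemma give
\[
\liminf_{t\to\infty}e^{t\langle\rho-\nu,Y\rangle}\Phi_\nu(\exp_otY)>0,\qquad Y\in\mathfrak a^+ .
\]
By Fatou's lemma again, $\langle\nu_x-\rho,Y\rangle\le0$ almost surely for a countable dense set of $Y$, hence for all $Y\in\overline{\mathfrak a^+}$. Take $Y=\nu_x$. As $|\nu_x|=|\rho|$, we obtain $\nu_x=\rho$. Lemma \ref{roots} now gives $\Lambda_x=2\rho_I$ for some $I=I(x)$, and $|2\rho_I|^2=n$ by \eqref{B}.

So $-\nabla\ell_x(o)$ is a sufficient statistic with values in $\bigsqcup_IG/P_I$ and likelihood ratio \eqref{flagdens}. Let $\omega_I$ be the restriction to $G/P_I$ of its law under $P_o$. Lift $\omega_I$ to a measure $\tilde\omega_I$ on $G/P_\emptyset$, using the conditional laws of $\mu_o^\emptyset$ on the fibres of $\pi_I$. Since $\mu_\theta^I$ is the image of $\mu_\theta^\emptyset$, we have
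\[
\sum_I\int\frac{d\mu^\emptyset_\theta}{d\mu^\emptyset_o}\,d\tilde\omega_I=\sum_I\int\frac{d\mu^I_\theta}{d\mu^I_o}\,d\omega_I=1\qquad\text{for all }\theta .
\]
A finite measure on $G/P_\emptyset$ is determined by its Poisson transform \cite{Fu}, so $\sum_I\tilde\omega_I=\mu_o^\emptyset$. Therefore $\omega_I=f_I\mu_o^I$ with $\sum_If_I\circ\pi_I=1$.

For the converse, the stabilizer of $\theta$ is transitive on $G/P_I$. So $|\nabla\ell_x|^2$ and $\Delta\ell_x$ do not depend on $x$, and they equal their mean $n$. Convexity follows from \eqref{flagdens}, since all $G$-invariant metrics have the same geodesics.
\end{proof}

\begin{corollary}
Consider a regular model on $\Pos^1(m)$ with Fisher metric $c\tr\big((\Sigma^{-1}d\Sigma)^2\big)$, as is the case for every regular $\SL(m,\R)$-equivariant model. Assume \eqref{B} and geodesic convexity of all $\ell_x$. Then
\[
c=\frac{m^3-m_1^3-\dots-m_j^3}{6(m-1)(m+2)}
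\]
for some positive integers with $m_1+\dots+m_j=m$ and $j\ge2$.

Suppose also that $\mathcal X$ is a connected topological space, $P_o$ has full support, and the score is continuous in $x$. Then, for one such sequence, the model reduces to the law of the flag spanned by the first $m_1,\ m_1+m_2,\dots$ of $m$ independent $N(0,\Sigma)$ vectors. The case $j=2$ is the Grassmannian model.
\end{corollary}

\begin{proof}
If $P_I$ has blocks of sizes $m_i$, then $|2\rho_I|^2=(m^3-\sum m_i^3)/(12c)$. This must equal $n=(m-1)(m+2)/2$. Under the additional hypotheses, $x\mapsto\Lambda_x$ is continuous and takes finitely many values, so it is constant.
\end{proof}

\section{Appendix}

Both proofs use Rellich's identity. Consider a smooth positive measure, with associated divergence and Laplacian. For a compactly supported real Lipschitz vector field $Y$ and a smooth function $u$,
\begin{equation}\label{rellich}
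-\re\int\Delta u\,Y\bar u=\int\Big[\re\langle\nabla_{\nabla u}Y,\nabla\bar u\rangle-\tfrac12(\dv Y)|\nabla u|^2\Big].
\end{equation}
Cutting off $Y$ extends this to the case where $|Y||\nabla u|^2$, $|\nabla Y||\nabla u|^2$ and $|Y||\nabla u||\Delta u|$ are integrable. We write $\eps=\re\sigma$. Constants may depend on $f$ and $\Lambda$.

\subsection{Proof of Lemma \ref{local}}

The claim is clear for $\eps\ge h/4$, so let $\eps<h/4$. Write $u=u_\sigma$ and $z=h^2/4-\sigma^2$. Then $-\Delta u=zu+f$ and $|z|\ge h^2/8$. Pairing the equation with $u$ gives
\[
|\im z|\,\big(\|u\|^2+\|\nabla u\|^2\big)\le C|\langle f,u\rangle| .
\]
For $b\in\B$, the operator $Du=\langle\nabla b,\nabla u\rangle+hu/2$ is skew-symmetric, so $\langle u,Du\rangle$ is purely imaginary. By \eqref{rellich} with $Y=\nabla b$,
\[
\int\nabla^2b(\nabla u,\nabla\bar u)\,d\vol=\re\langle zu+f,Du\rangle\le C\|u\|_{H^1(\supp f)} .
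\]
Let $\Omega$ be a large ball, and let $\chi$ be a cutoff supported in $\Omega$ and equal to $1$ near $\supp f$. At any point, two members of $\B$ with non-parallel gradients have Hessians with positive definite sum. Summing the last estimate over finitely many $b$ therefore gives
\[
\|\nabla u\|_{L^2(\Omega)}^2\le C_\Omega\big(\|\chi u\|+\|\nabla u\|_{L^2(\Omega)}\big).
\]
Pairing the equation with $\chi^2u$, and using $|z|\ge h^2/8$, gives
\[
\|\chi u\|^2\le C_\chi\big(\|\nabla u\|^2_{L^2(\Omega)}+\|\nabla u\|_{L^2(\Omega)}\|\chi u\|+\|\chi u\|\big).
\]
So $\|\chi u\|\le C_\chi(1+\|\nabla u\|_{L^2(\Omega)})$. Together these inequalities bound both norms. \qed

\subsection{Proof of Lemma \ref{rad}}

We have $u_\sigma=\sigma^{-1}\int_0^\infty e^{-\sigma t}\cos(t\sqrt L)f\,dt$. The functions $\cos(t\sqrt L)f$ are bounded in $H^1$ and supported in $\{r\le t+C\}$. So the $H^1$ norm of $u_\sigma$ on $\{r>T\}$ is $O(e^{-\eps T})$ for fixed $\sigma$. With $w=w_\sigma$ this gives
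\begin{equation}\label{apriori}
\int_{r\ge1}e^{-\delta r}\big(|w|^2+|\nabla w|^2\big)\,d\mm<\infty\qquad\text{for every }\delta>0 .
\end{equation}

The Laplacian of the measure $\mm$ is $\Delta_\mm=\Delta-h\partial_r$. Write $w_r=\partial_rw$. Outside $\supp f\cup\{o\}$,
\[
\Delta_\mm w=2\sigma w_r+sqw .
\]
Take $R\ge1$ with $\supp f\subset\{r<R\}$ and $q\le a/2$ on $\{r\ge R\}$. For $N>R+1$, let $\psi(r)$ be the continuous function that vanishes for $r\le R$, is linear on $[R,R+1]$, equals $e^{ar}$ on $[R+1,N]$, and equals $e^{aN-\eps(r-N)}$ for $r\ge N$.

By \eqref{apriori} we may apply \eqref{rellich} for $\mm$ to $Y=\psi\nabla r$, whose divergence is $\psi'+\psi q$. Let $\nabla^\perp$ denote the part of the gradient tangent to spheres. Lemma \ref{geo}(3) gives
\[
\int\Big[\Big(\frac{\psi'-\psi q}2+2\eps\psi\Big)|w_r|^2+\Big(a\psi-\frac{\psi'+\psi q}{2}\Big)|\nabla^\perp w|^2\Big]d\mm\le|s|\int\psi q\,|w||w_r|\,d\mm .
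\]
On $[R,R+1]$ all terms are bounded by a constant $C_R$, by Lemma \ref{local}. On $[R+1,N]$ both coefficients on the left are at least $a\psi/4$. On $[N,\infty)$ both are nonnegative once $N$ is large, depending on $\eps$. Also $\psi q\le Ce^{-ar}$ for $r\ge R+1$. Letting $N\to\infty$,
\begin{equation}\label{energy}
\mathcal E:=\int_{r>R+1}e^{ar}|w_r|^2\,d\mm\le C_R+C\int_{r>R+1}e^{-ar}|w||w_r|\,d\mm .
\end{equation}
The right side is finite by \eqref{apriori}. Both constants are uniform on $\Lambda$, and $C$ does not depend on $R$.

For $r\ge1$, the measure $\mm$ is comparable to $dr\,d\xi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cauchy}
\|w(r',\cdot)-w(r,\cdot)\|_{L^2(\Sp)}\le Ce^{-ar/2}\mathcal E^{1/2}\qquad(r'\ge r\ge R+1).
\end{equation}
Lemma \ref{local} and the trace theorem then give $\|w(r,\cdot)\|_{L^2(\Sp)}\le C_R+C\mathcal E^{1/2}$ for $r\ge R+1$. Inserting this in \eqref{energy},
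\[
\mathcal E\le C_R+Ce^{-aR}\,\mathcal E^{1/2}\big(C_R+\mathcal E^{1/2}\big).
\]
For a fixed large $R$ this bounds $\mathcal E$ uniformly on $\Lambda$. Now \eqref{cauchy} gives uniform convergence and a bounded limit. Each map $\sigma\mapsto w_\sigma(r,\cdot)\in L^2(\Sp)$ is holomorphic, so the limit is too. \qed

\begin{thebibliography}{HRRS}\small

\bibitem[An]{An} A. Ancona, Negatively curved manifolds, elliptic operators, and the Martin boundary, \emph{Ann. of Math.} 125 (1987).

\bibitem[AMR]{AMR} C. Auderset, C. Mazza and E. Ruh, Grassmannian estimation, arXiv:0809.3697.

\bibitem[BGS]{BGS} W. Ballmann, M. Gromov and V. Schroeder, \emph{Manifolds of Nonpositive Curvature}, Birkh\"auser, 1985.

\bibitem[BFL]{BFL} Y. Benoist, P. Foulon and F. Labourie, Flots d'Anosov \`a distributions stable et instable diff\'erentiables, \emph{J. Amer. Math. Soc.} 5 (1992).

\bibitem[BGV]{BGV} N. Berline, E. Getzler and M. Vergne, \emph{Heat Kernels and Dirac Operators}, Springer, 1992.

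\bibitem[BCG]{BCG} G. Besson, G. Courtois and S. Gallot, Entropies et rigidit\'es des espaces localement sym\'etriques de courbure strictement n\'egative, \emph{Geom. Funct. Anal.} 5 (1995).

\bibitem[BKP]{BKP} K. Biswas, G. Knieper and N. Peyerimhoff, The Fourier transform on harmonic manifolds of purely exponential volume growth, \emph{J. Geom. Anal.} 31 (2021).

\bibitem[CS]{CS} P. Castillon and A. Sambusetti, On asymptotically harmonic manifolds of negative curvature, \emph{Math. Z.} 277 (2014).

\bibitem[CY]{CY} S. Y. Cheng and S. T. Yau, Differential equations on Riemannian manifolds and their geometric applications, \emph{Comm. Pure Appl. Math.} 28 (1975).

\bibitem[CM]{CM} C. Ciobotaru and C. Mazza, Geometrical and statistical properties of M-estimates of scatter on Grassmann manifolds, arXiv:1812.11605.

\bibitem[Cr]{Cr} C. Croke, Some isoperimetric inequalities and eigenvalue estimates, \emph{Ann. Sci. \'Ecole Norm. Sup.} 13 (1980).

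\bibitem[DR]{DR} E. Damek and F. Ricci, A class of nonsymmetric harmonic Riemannian spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem[DK]{DK} D. DeTurck and J. Kazdan, Some regularity theorems in Riemannian geometry, \emph{Ann. Sci. \'Ecole Norm. Sup.} 14 (1981).

\bibitem[FL]{FL} P. Foulon and F. Labourie, Sur les vari\'et\'es compactes asymptotiquement harmoniques, \emph{Invent. Math.} 109 (1992).

\bibitem[Fu]{Fu} H. Furstenberg, A Poisson formula for semi-simple Lie groups, \emph{Ann. of Math.} 77 (1963).

\bibitem[HRRS]{HRRS} F. Hampel, E. Ronchetti, P. Rousseeuw and W. Stahel, \emph{Robust Statistics: The Approach Based on Influence Functions}, Wiley, 1986.

\bibitem[He1]{He1} J. Heber, On the geometric rank of homogeneous spaces of nonpositive curvature, \emph{Invent. Math.} 112 (1993).

\bibitem[He2]{He2} J. Heber, On harmonic and asymptotically harmonic homogeneous spaces, \emph{Geom. Funct. Anal.} 16 (2006).

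\bibitem[HR]{HR} D. Heitjan and D. Rubin, Ignorability and coarse data, \emph{Ann. Statist.} 19 (1991).

\bibitem[Hel]{Hel} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.

\bibitem[ItSk]{ItSk} K. Ito and E. Skibsted, Stationary scattering theory on manifolds, \emph{Ann. Inst. Fourier} 71 (2021).

\bibitem[IS1]{IS1} M. Itoh and H. Satoh, Information geometry of Poisson kernels on Damek--Ricci spaces, \emph{Tokyo J. Math.} 33 (2010).

\bibitem[IS2]{IS2} M. Itoh and H. Satoh, The Fisher information metric, Poisson kernels and harmonic maps, \emph{Differential Geom. Appl.} 29 (2011).

\bibitem[KP]{KP} G. Knieper and N. Peyerimhoff, Geometric properties of rank one asymptotically harmonic manifolds, \emph{J. Differential Geom.} 100 (2015).

\bibitem[Ni]{Ni} Y. Nikolayevsky, Two theorems on harmonic manifolds, \emph{Comment. Math. Helv.} 80 (2005).

\bibitem[SS]{SS} V. Schroeder and H. Shah, On 3-dimensional asymptotically harmonic manifolds, \emph{Arch. Math.} 90 (2008).

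\bibitem[\v Se]{Se} P. \v Severa, The geometry of the maximum likelihood of Cauchy-like distributions, arXiv:2311.07165.

\bibitem[Ty]{Ty} D. Tyler, A distribution-free M-estimator of multivariate scatter, \emph{Ann. Statist.} 15 (1987).

\bibitem[Xa]{Xa} F. Xavier, Convexity and absolute continuity of the Laplace--Beltrami operator, \emph{Math. Ann.} 282 (1988).

\bibitem[Yu]{Yu} C. Yue, Integral formulas for the Laplacian along the unstable foliation and applications to rigidity problems for manifolds of negative curvature, \emph{Ergodic Theory Dynam. Systems} 11 (1991).

\end{thebibliography}

\end{document}
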